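# Conformal Neural Networks with the Fewest Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a neural network whose smeared output is locally Lipschitz in its parameters, and whose probability law is that of a non-zero conformally invariant field in $d\ge2$ dimensions, of any integer spin and any dimension $\Delta\neq0$. We show that it has at least $(d+1)(d+2)/2$ continuous random parameters. For the 4d Maxwell two-point function this bound of fifteen is attained, and the networks attaining it are classified by harmonic 2-forms on hyperbolic 5-orbifolds. Fifteen parameters suffice to approximate all field-strength correlators of Maxwell theory. For vector primaries of finite variance with $\Delta$ slightly above one, sixteen parameters are sufficient and, for all but countably many $\Delta$, necessary. Their Maxwell limit $\Delta\to1$ is uniform in the width.

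## 1 Introduction

A neural network with random parameters is a random field, and at large width this field is often Gaussian [1]. The neural network–field theory (NN/FT) correspondence uses this fact to define Euclidean field theories by an architecture and a parameter density [2]. Under mild assumptions countably many parameters always suffice [3]. Recent work has asked what survives with finitely many, finding bounds on finite-width errors [4] and obstructions to the Osterwalder–Schrader axioms for several classes of architectures [5].

Conformal symmetry was brought into this framework for scalars in [6], and for spinning fields by Dogra, Halverson and Naskar [7]. Their main application is free Maxwell theory in $d=4$, which they reach in three steps:

- The correlators of a vector neuron are defined by Wick rotation, with a divergent Schwinger integral divided out.
- The number $N$ of independent neurons, each with 18 random parameters, is sent to infinity.
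- The field is rescaled by $(1-\Delta)^{-1/2}$ and $\Delta$ is sent to one. The two limits must be taken in this order.

The construction of [8] uses ordinary probability densities, but it needs a momentum cutoff as well as infinite width.

In this work we determine how far such constructions can be improved. We require an ordinary probability law with exact conformal invariance, and we count the continuous random parameters, assuming that the smeared output is locally Lipschitz in them. The results are as follows.

- A non-zero field of any integer spin with $\Delta\ne0$ needs at least $\dim SO(d+1,1)$ parameters, which is fifteen in $d=4$ (Theorem 1).
- A single neuron with fifteen parameters has exactly the Maxwell two-point function and finite correlators of all orders. It needs no cutoff, continuation or limit. We classify all conformal fifteen-parameter networks with this two-point function (Theorem 5).
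- Maxwell theory is a limit of such networks, so the number of random parameters need not grow (Theorem 6).
- Vector primaries with $1<\Delta<1+\varepsilon$ can be built with sixteen parameters, which is optimal for all but countably many of these $\Delta$. For these networks $N\to\infty$ and $\Delta\to1$ can be taken at any relative rate (Theorem 8).

Several ingredients have antecedents. Pickrell [9] studied $PSU(1,1)$-invariant measures on holomorphic differentials, including those carried by lattice orbits and their central limits. Correlators defined by integration over $\Gamma\backslash G$ underlie the hyperbolic bootstrap [10]. The relation between harmonic forms, boundary currents and representations is classical [11,12], and we prove the version that we need. The first step of the lower bound is Furstenberg's argument for Borel density [13], in the form familiar from invariant random subgroups [14]. Theorem 6 uses the equidistribution of Hecke correspondences [15]. Its closest relative is the Gaussian limit proved in [16] for superpositions of scalar eigenfunctions in a spectral window. Our contributions are the sharp parameter counts, the classification and the two limit theorems.

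Section 2 fixes notation. Section 3 defines the class of networks and states the lower bound. Section 4 treats Maxwell theory, and Section 5 discusses limitations. The longer proofs are in Appendix A.

## 2 Review of Conformal Fields on the Sphere

The group $G=SO_0(d+1,1)$ has dimension $D=(d+1)(d+2)/2$ and acts on the projective null cone $S^d$. A real primary $F$ of dimension $\Delta\in\mathbb R$ and given tensor type is a distribution on $S^d$. It is paired with the space $\mathcal T$ of smooth test fields of the dual type and dimension $d-\Delta$. We write

$$F^g(\phi)=F(g\phi),\qquad g\in G,\ \phi\in\mathcal T .$$

Now let $d=4$. In embedding coordinates, with $X^2=X\cdot Z=0$, the vector neuron of [7] is

$$\mathcal A^\Delta_{\tilde\Theta,\Theta,\eta}(X,Z)=(-\tilde\Theta\cdot X)^{-\Delta-1}\big[(\Theta\cdot X)(\eta\cdot Z)-(\eta\cdot X)(\Theta\cdot Z)\big]. \tag{2.1}$$

We have inserted a sign so that it is real and smooth when $\tilde\Theta$ lies on the future hyperboloid $H^5=\{P^2=-1\}$.

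Two invariant two-point functions will be needed.

**Case M (Maxwell field strength).** Here $\mathcal T$ consists of 2-forms, and

$$C(\phi,\phi')=\int_{S^4}\Pi\phi\wedge *\,\Pi\phi', \tag{2.2}$$

where $\Pi$ is the orthogonal projection onto exact forms. In flat coordinates, $\Pi$ is the Fourier multiplier that projects onto $k\wedge\mathbb C^4$. At separated points (2.2) has the kernel $(I_{\mu\rho}I_{\nu\sigma}-I_{\mu\sigma}I_{\nu\rho})/(\pi^2|x|^4)$, where $I_{\mu\nu}=\delta_{\mu\nu}-2x_\mu x_\nu/x^2$. By *Maxwell correlators* we mean the moments of the centered Gaussian field with covariance (2.2), contact terms included.

**Case V (vector primary with $1<\Delta<2$).** Here $C$ has the kernel $I_{\mu\nu}/|x|^{2\Delta}$. Its Fourier transform is

$$c_\Delta|k|^{2\Delta-4}\big[(\Delta-1)\Pi_T+(3-\Delta)\Pi_L\big],\qquad c_\Delta=\frac{2^{4-2\Delta}\pi^2\,\Gamma(2-\Delta)}{\Gamma(\Delta+1)}, \tag{2.3}$$

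where $\Pi_T$ and $\Pi_L$ are the transverse and longitudinal projections. This is positive, and $c_1=4\pi^2$.

## 3 Counting Parameters

### 3.1 Principles for conformal networks

A *network with $p$ parameters* is a family of fields $F_\Theta$ with the first two properties below. It is *conformal* if it also has the third.

1. **Probability.** The parameter $\Theta$ is drawn from a probability measure on a Borel set $U\subset\mathbb R^p\times\mathbb N$.
2. **Regularity.** For each $\phi\in\mathcal T$, the function $\Theta\mapsto F_\Theta(\phi)$ is locally Lipschitz on $U$.
3. **Conformal invariance.** For each $g\in G$, the fields $F_\Theta^g$ and $F_\Theta$ have the same law.

The factor $\mathbb N$ allows discrete parameters, piecewise architectures and $p$-dimensional parameter manifolds. We assume nothing about width, depth or independence, and $G$ need not act on the parameters.

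Some regularity is essential, since any law can be encoded measurably in the digits of one real number [3,5]. Property 3 follows from invariance of all correlators whenever each $F(\phi)$ has an exponential moment.

### 3.2 The lower bound

Recall that a *lattice* is a discrete subgroup $\Gamma\subset G$ for which $\Gamma\backslash G$ has an invariant probability measure, denoted $dg$. Suppose a field $F_0$ is fixed by a lattice $\Gamma$. Then

$$F_0^g,\qquad g\ \text{uniform in }\Gamma\backslash G, \tag{3.1}$$

is a conformal network with $D$ parameters. We call it a *lattice network*.

**Theorem 1.** *Let $d\ge2$ and $\Delta\ne0$. Consider a conformal network of any tensor type with $p$ parameters, whose output is non-zero with positive probability. Then $p\ge D$. If $p=D$, its law is a finite or countable mixture of lattice networks, one of which may be the zero field.*

The proof is in Appendix A.1. A finite invariant measure forces a typical non-zero output to have no continuous symmetry. Its orbit then has dimension $D$, and the network must be able to produce almost all of that orbit.

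For most scaling dimensions one more parameter is needed.

**Corollary 2.** *Fix $d\ge2$ and a spin $J$. For all but countably many $\Delta$, a non-zero conformal network for a symmetric traceless primary of type $(\Delta,J)$, with $\langle F(\phi)^2\rangle<\infty$ for all $\phi$, has at least $D+1$ parameters.*

*Proof.* Let $\Delta\neq0$ and $p=D$. Theorem 1 gives a lattice $\Gamma$ and a non-zero function $g\mapsto F_0(g\phi)$ that lies in $L^2(\Gamma\backslash G)$ together with all its derivatives. It is an eigenfunction of the Casimir operator, with eigenvalue $\Delta(\Delta-d)+J(J+d-2)$. The Casimir is symmetric on such functions and $L^2$ is separable, so each $\Gamma$ allows countably many $\Delta$.

Lattices in $G$ are finitely presented. By Mostow–Prasad rigidity [17], isomorphic lattices are conjugate in $\mathrm{Isom}(H^{d+1})$. There are therefore only countably many lattices to consider. ∎

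The neuron (2.1) depends on a vector and a decomposable bivector, up to one common rescaling. It thus has $6+9-1=14$ effective parameters, one too few for Theorem 1. Adding finitely many copies does not help.

**Proposition 3.** *Let $\Delta>0$. If almost every output of a conformal network is a locally bounded function outside a closed set of measure zero, then the output vanishes almost surely.*

*Proof.* For $\phi\in C_c^\infty(\mathbb R^d)$, put $\phi_{x,\epsilon}(y)=\epsilon^{\Delta-d}\phi((y-x)/\epsilon)$. By invariance, $F(\phi_{x,\epsilon})$ has the law of $F(\phi)$. By Fubini's theorem there is an $x$ at which $F(\phi_{x,\epsilon})=O(\epsilon^\Delta)$ almost surely. Hence $F(\phi)=0$ almost surely. Rotations of the sphere and a partition of unity extend this to all test fields. ∎

This covers every finite sum of the neurons (2.1) with $\Delta>0$, or of their field strengths, with any joint law and any prescription at the poles. There is no conflict with [7], where correlators are defined by continuation. The proposition shows that those correlators cannot come from an invariant law on the same fields, and that our neurons must be distributions.

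## 4 4d Maxwell CFT from Fifteen Parameters

We proceed in three steps.

1. In Section 4.1 we regard (2.1) as a function of its weights. It then solves a field equation on $H^5$, which lets us turn harmonic forms into conformal networks.
2. In Section 4.2 we take many channels that share the same fifteen random parameters, and arrange that they become asymptotically independent.
3. In Section 4.3 we add one random phase, which allows $\Delta$ to vary continuously.

### 4.1 Maxwell-like theories

Following the terminology of [7], call a conformal network *Maxwell-like* if its two-point function is (2.2).

For $P\in H^5$ and $U,V\in T_PH^5$, define the test fields

$$\Psi_P(U,V)=\mathrm d_X\,\mathcal A^1_{P,U,V}\quad\text{(case M)},\qquad \Psi_P(V)=\mathcal A^{4-\Delta}_{P,P,V}\quad\text{(case V)}. \tag{4.1}$$

Thus $\Psi$ is a $\mathcal T$-valued $\ell$-form on $H^5$, with $\ell=2$ in case M and $\ell=1$ in case V. These are the Poisson kernels, or bulk-to-boundary propagators, of [11,18]. For an $\ell$-vector $v$ at any point of $H^5$ we have $g\Psi(v)=\Psi(gv)$.

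We check in Appendix A.2 that $\Psi$ solves

$$\mathrm d\omega=\delta\omega=0\quad\text{(case M)},\qquad \delta\mathrm d\omega=(\Delta-1)(3-\Delta)\,\omega\quad\text{(case V)}. \tag{4.2}$$

Fix a base point $o\in H^5$. Put $\mathcal N=\sum_iC(\Psi(v_i),\Psi(v_i))$, where the $v_i$ are an orthonormal basis of $\ell$-vectors at $o$. In case M, in terms of $n\in S^4\subset\mathbb R^5$, we have $\Psi_o(e_1,e_2)=2\,\mathrm dn_1\wedge\mathrm dn_2$. Its squared norm is $4\int_{S^4}(1-n_1^2-n_2^2)=32\pi^2/5$, so $\mathcal N=64\pi^2$.

**Proposition 4.** *Let $\Gamma$ be a lattice and $\chi$ a unitary character of $\Gamma$. Let $\omega$ be a complex solution of (4.2) with $\gamma^*\omega=\chi(\gamma)\omega$, whose mean square $\overline{|\omega|^2}$ on $\Gamma\backslash H^5$ is finite. There is a complex field $F_\omega$ such that $F_\omega(\Psi)=\omega$, $F_\omega^\gamma=\chi(\gamma)F_\omega$, and*

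$$\int_{\Gamma\backslash G}F_\omega(g\phi)\,\overline{F_\omega(g\phi')}\,dg=\frac{\overline{|\omega|^2}}{\mathcal N}\,C(\phi,\phi'). \tag{4.3}$$

*It is the only field with the first two properties whose covariance is bounded by a multiple of $C$. If $\Gamma\backslash G$ is compact and $\overline{|\omega|^2}=\mathcal N$, then*

$$|F_\omega(g\phi)|^2\le c_\Gamma\sum_{|I|\le8}C(L_I\phi,L_I\phi). \tag{4.4}$$

*Here the $L_I$ are products of elements of a fixed basis of the Lie algebra, and $c_\Gamma$ does not depend on $g$, $\chi$ or $\Delta$.*

The proof is in Appendix A.4. By uniqueness, $F_\omega$ is linear in $\omega$, is real when $\omega$ is real, and does not change when $\Gamma$ is replaced by a subgroup of finite index. It also satisfies $F_{a^*\omega}=F_\omega^a$ for $a\in G$.

We next need a manifold that carries suitable forms. The isometries of

$$x_1^2+\dots+x_5^2-\sqrt2\,x_0^2$$

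that lie in $G$ and have entries in $\mathbb Z[\sqrt2]$ form a standard cocompact arithmetic lattice. Those with entries in $\mathbb Q(\sqrt2)$ form a countable dense subgroup $\Lambda\subset G$ that commensurates it.

Pass to a torsion-free subgroup $\Gamma_1$ of finite index in the lattice. Its elements that act only on $x_0,x_1,x_2$ form the fundamental group $\Sigma_1$ of a closed oriented totally geodesic surface. Bergeron, Haglund and Wise [19] proved that standard cocompact arithmetic lattices virtually retract onto their geometrically finite subgroups. So there are finite-index subgroups $\Gamma_0\subset\Gamma_1$ and $\Sigma_0\subset\Sigma_1$, with $\Sigma_0\subset\Gamma_0$, and a homomorphism $\Gamma_0\to\Sigma_0$ that is the identity on $\Sigma_0$.

This homomorphism embeds the cohomology ring of a closed oriented hyperbolic surface in that of $M=\Gamma_0\backslash H^5$. Hence the closed manifold $M$ has real harmonic 1-forms $\alpha,\beta$ with

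$$[\alpha\wedge\beta]\ne0\quad\text{in }H^2(M,\mathbb R). \tag{4.5}$$

**Theorem 5.** *The least number of parameters of a Maxwell-like network is fifteen. More precisely:*

*(a) Let $\omega$ be a real closed and coclosed 2-form of mean square $64\pi^2$ on a finite-volume hyperbolic orbifold $\Gamma\backslash H^5$. Then the lattice network $F_\omega^g$ is Maxwell-like. It has mean zero and obeys the Bianchi identity for every $g$. Such forms exist on $M$, and there every smeared output is bounded.*

*(b) Every Maxwell-like network with fifteen parameters is, in law, a countable mixture of networks $F_{\omega_i}^g$ with probabilities $w_i$. The $\omega_i$ are square-integrable real closed and coclosed 2-forms on finite-volume hyperbolic 5-orbifolds, and $\sum_iw_i\overline{|\omega_i|^2}=64\pi^2$. Every such mixture is Maxwell-like.*

*Proof.* The lower bound is Theorem 1.

(a) The two-point function is (4.3). That formula also shows that $F_\omega(g\phi)$, which is continuous in $g$, vanishes for coexact $\phi$. This is the Bianchi identity. The mean is a $G$-invariant field, hence zero (Appendix A.1). Existence follows from (4.5) and the Hodge theorem, and boundedness from (4.4).

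(b) Theorem 1 gives lattices $\Gamma_i$, fields $F_i$ and probabilities $w_i>0$. Since the total covariance is $C$,

$$\int_{\Gamma_i\backslash G}F_i(g\phi)^2\,dg\le C(\phi,\phi)/w_i .$$

Therefore $\omega_i=F_i(\Psi)$ is a square-integrable $\Gamma_i$-invariant solution of (4.2). By uniqueness, $F_i=F_{\omega_i}$. Summing (4.3) gives both the normalization and the converse. ∎

### 4.2 Maxwell CFT at fixed parameter count

A normalized sum of $N$ independent copies of the neuron on $M$ tends to Maxwell theory by the central limit theorem. It uses $15N$ parameters. The same limit can be reached with fifteen.

**Theorem 6.** *There are connected finite covers $M_j$ of $M$, and harmonic 2-forms $\omega_j$ on them, such that each network $F_{\omega_j}^g$ is Maxwell-like and, for all $n$ and all $\phi_1,\dots,\phi_n\in\mathcal T$,*

$$\lim_{j\to\infty}\big\langle F^g_{\omega_j}(\phi_1)\cdots F^g_{\omega_j}(\phi_n)\big\rangle=\langle F(\phi_1)\cdots F(\phi_n)\rangle_{\rm Maxwell}.$$

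*Proof.* Let $\mathcal B$ be the Sobolev space of 2-forms of order $-8$ on $S^4$. Suppose $\omega$ is a harmonic 2-form of mean square $64\pi^2$ on a finite cover $\Gamma\backslash H^5$ of $M$. By (4.4) we have $F_\omega\in\mathcal B$. So $g\mapsto F_\omega^g$ is a continuous map from the compact space $Y=\Gamma\backslash G$ to $\mathcal B$.

Its correlators define a point of the metrizable space $\prod_n\mathcal B^{\otimes n}$, where we use Hilbert tensor products. Let $\mathcal C$ be the set of points obtained from all such covers and forms.

Let $\mathcal R$ send the correlators of $F$ to those of $(F+F')/\sqrt2$, where $F'$ is an independent copy. Each component of $\mathcal R$ is a polynomial, so $\mathcal R$ is continuous. We claim that $\mathcal R\,\mathcal C\subset\overline{\mathcal C}$.

For $a\in\Lambda$, the group $\Gamma_a=\Gamma\cap a^{-1}\Gamma a$ has finite index in $\Gamma$. It fixes the harmonic form $\omega_a=(\omega+a^*\omega)/\sqrt2$, whose network is

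$$F^g_{\omega_a}=\frac{F_\omega^{g}+F_\omega^{ag}}{\sqrt2},\qquad g\in\Gamma_a\backslash G. \tag{4.6}$$

This has two channels but still only fifteen parameters.

Let $\nu_a$ be the law of $(\Gamma g,\Gamma ag)$ on $Y\times Y$. By Appendix A.5, $\nu_a$ converges weakly to the product measure along some sequence in $\Lambda$. The correlators of (4.6) are integrals against $\nu_a$ of continuous $\mathcal B^{\otimes n}$-valued functions on a compact space. They therefore converge in norm to those of two independent channels. In particular $\overline{|\omega_a|^2}\to64\pi^2$. Rescaling $\omega_a$ by a factor tending to one proves the claim.

By continuity, $\mathcal R$ preserves $\overline{\mathcal C}$. The iterate $\mathcal R^j$ multiplies the connected $n$-point function by $2^{j(1-n/2)}$, and the one-point function is zero. So the iterates of any point of $\mathcal C$ converge to the Maxwell correlators, which therefore lie in $\overline{\mathcal C}$. ∎

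The limit cannot be removed.

**Proposition 7.** *No network with finitely many parameters has all the Maxwell correlators. A network of Theorem 5(a) on a closed manifold already differs from Maxwell theory at four points.*

For the first statement, take $p+1$ test forms that are orthonormal for $C$. A Gaussian law is determined by its moments, so the smeared outputs would have a density on $\mathbb R^{p+1}$. But a locally Lipschitz image of $U$ has measure zero there. The second statement is proved in Appendix A.6.

### 4.3 Vector primaries and the limit $\Delta\to1$

In [7] the connected $2n$-point function of the rescaled field strength scales as $N^{1-n}(1-\Delta)^{-n}$, which is why the order of limits matters there. A different architecture removes this singularity. We approach $\Delta=1$ from above, as positivity of (2.3) requires.

**Theorem 8.** *There is an $\varepsilon>0$ such that, for every $1<\Delta<1+\varepsilon$, some conformal vector network $A$ with sixteen parameters has the two-point function $I_{\mu\nu}/|x|^{2\Delta}$. For all but countably many of these $\Delta$, no conformal network with fewer parameters has this two-point function.*

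*The networks can be chosen so that the following holds. Take independent copies $A^{(c)}$ and put, on $\mathbb R^4$,*

$$F^{(N,\Delta)}=\frac1{2\pi\sqrt{N(\Delta-1)}}\sum_{c=1}^N\mathrm dA^{(c)} .$$

*Then for smooth compactly supported test forms,*

$$\Big\langle\prod_{i=1}^nF^{(N,\Delta)}(\phi_i)\Big\rangle=\Big\langle\prod_{i=1}^nF(\phi_i)\Big\rangle_{\rm Maxwell}+O(1/N)+O(\Delta-1), \tag{4.7}$$

*with constants independent of $N$ and $\Delta$.*

The architecture is

$$A_{g,\theta}(\phi)=\sqrt2\,\mathrm{Re}\big[e^{i\theta}F_\omega(g\phi)\big], \tag{4.8}$$

where $\omega$ is a 1-form on $M$, twisted by a character, that solves (4.2) in case V. The cup product (4.5) forces the eigenvalue in (4.2) to move away from zero as the character is turned on. The proof is in Appendix A.7.

## 5 Discussions

For locally Lipschitz networks with a conformally invariant law, Maxwell theory has a sharp threshold. With fourteen parameters the field strength must vanish. With fifteen it can have the exact two-point function, and any finite set of higher correlators can be matched to any accuracy. The neuron of [7] remains central, since it is the test field that reads the harmonic form off the network, through $\omega=F_\omega(\Psi)$.

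There are several limitations. We count only random parameters: the fixed data of the architecture, namely $M_j$ and $\omega_j$, change along the sequence in Theorem 6, and we give no rate of convergence. We treat only correlators of the field strength, and we claim no reflection positivity for the higher correlators before the limit. The constant $\varepsilon$ in Theorem 8 is not explicit.

Two questions remain open. We do not know whether a conformal network with finitely many parameters can have exactly the Maxwell two- and four-point functions. We also do not know the minimal parameter count for general $\Delta$ and $J$.

## A Calculation Details

### A.1 Proof of Theorem 1

Choose a countable dense set of test fields $\phi_i$, and identify $F$ with the sequence $(F(\phi_i))\in\mathbb R^{\mathbb N}$. Let $\mu$ be the law of the output. By inner regularity we may assume that $U$ is $\sigma$-compact. The set $S=\{F_\Theta:\Theta\in U\}$ and every $G$-orbit are then $\sigma$-compact, hence measurable. The action is jointly measurable, because $F(g\phi)$ is continuous in $g$ and measurable in $F$.

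**Invariant fields.** A $G$-invariant field is smooth, because it is invariant under the transitive compact group $SO(d+1)$. Since $\Delta\neq0$, dilatations force it to vanish at the origin. It then vanishes everywhere.

**Stabilizers.** Let $\mathfrak g$ be the Lie algebra of $G$. The stabilizer of $F$ has the Lie algebra

$$\mathfrak g_F=\{L\in\mathfrak g:\ F(L\phi_i)=0\ \text{for all }i\},$$

which depends measurably and equivariantly on $F$. Suppose that $\dim\mathfrak g_F=m$ with positive probability, where $0<m<D$. We then obtain a finite non-zero $G$-invariant measure on the Grassmannian of $m$-planes in $\mathfrak g$, a subset of $\mathbb P(\Lambda^m\mathfrak g)$.

Let $u=e^L$, where $L$ is one of the $2d$ generators of translations and special conformal transformations. It acts unipotently on $\Lambda^m\mathfrak g$. So $u^nv$ is a polynomial in $n$, and $[u^nv]$ converges to a point fixed by $u$. By Poincaré recurrence, almost every point is a limit point of its own forward orbit, and is therefore fixed by $u$.

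A subspace preserved by the unipotent map $\mathrm{Ad}\,u$ is preserved by its logarithm $\mathrm{ad}\,L$. The $2d$ generators generate $\mathfrak g$, so almost every $m$-plane is an ideal. This is impossible because $\mathfrak g$ is simple. Hence $\mathfrak g_F=0$ for almost every $F\ne0$.

**Dimension.** We have $\mu(S)=1$, and $\mu$ is invariant. By Fubini's theorem, almost every $F$ satisfies $F^g\in S$ for almost every $g$. Call $F$ *good* if it has this property and $\mathfrak g_F=0$. Almost every non-zero $F$ is good.

Let $F$ be good, with orbit $O$. The linear forms $L\mapsto F(L\phi)$ span $\mathfrak g^*$. So there are test fields $\psi_1,\dots,\psi_D$ for which

$$g\mapsto\big(F(g\psi_1),\dots,F(g\psi_D)\big)$$

is a diffeomorphism near the identity. It follows that the locally Lipschitz map $\Theta\mapsto(F_\Theta(\psi_i))_{i\le D}$ sends the Borel set

$$U_O=\{\Theta\in U:\ F_\Theta\in O\}$$

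onto a set of positive measure in $\mathbb R^D$. Hence $U_O$ has positive $D$-dimensional Hausdorff measure, and $p\ge D$.

**Equality.** If $p=D$, the sets $U_O$ for distinct good orbits are disjoint and have positive Lebesgue measure. There are thus only countably many such orbits, and together with $\{0\}$ they carry $\mu$.

An orbit of positive mass is Borel isomorphic to $\Gamma\backslash G$, where $\Gamma$ is its discrete stabilizer. The restriction of $\mu$ to it is finite and invariant. So $\Gamma$ is a lattice, and the restriction is a multiple of $dg$. ∎

### A.2 The neuron as a bulk field

**Field equations.** Use Poincaré coordinates with metric $(\mathrm dz^2+\mathrm dy^2)/z^2$. In these coordinates,

$$\delta\mathrm d\big(f(z)\,\mathrm dy^1\big)=-z^3(f'/z)'\,\mathrm dy^1. \tag{A.1}$$

By covariance we may choose $X$ and $Z$ so that $P\cdot X=-1/z$ and $P\cdot Z=y^1/z$.

In case V this gives $\Psi=-z^{3-\Delta}\mathrm dy^1$. Then (A.1) gives the eigenvalue $(\Delta-1)(3-\Delta)$.

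In case M, $\mathcal A^1$ is the 2-form $\mathrm d(\log z\,\mathrm dy^1)$ in $P$. It is closed, and by (A.1)

$$\delta_P\mathcal A^1=2\,\mathrm dy^1=-2\,\mathrm d_P\frac{P\cdot Z}{P\cdot X}.$$

As a 1-form on the sphere, $P\cdot Z/P\cdot X$ equals $\mathrm d_X\log(-P\cdot X)$, so $\mathrm d_X$ annihilates it. Hence $\Psi=\mathrm d_X\mathcal A^1$ is closed and coclosed in $P$.

**Completeness.** Let $\mathcal H$ be the complex Hilbert space obtained from $(\mathcal T,C)$ by dividing out null vectors and completing. We show that the $\Psi(v)$ span a dense subspace.

The Fourier transform embeds $\mathcal H$ in a weighted $L^2$ space of functions of $k$. The fibre is $k\wedge\mathbb C^4$ in case M and $\mathbb C^4$ in case V. Consider the orthogonal projection of this space onto the closed span of the $\Psi(v)$. It commutes with translations, so it is multiplication by a matrix function of $k$. It also commutes with rotations and dilatations. So that function is determined by its value at one $k\neq0$, which commutes with the little group $SO(3)$.

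In case M the fibre is irreducible and $\Psi\ne0$, so the projection is the identity.

In case V the fibre is the sum of the inequivalent transverse and longitudinal representations, so it suffices to show that both occur. Choose $P$ with $P\cdot X=-(1+x^2)/2$. Then

$$\Psi_P(V)=(-P\cdot X)^{\Delta-3}\,\mathrm d_X\frac{V\cdot X}{P\cdot X}.$$

For $V\cdot X=x^1$ this form is not closed, so it has a transverse part. For $V\cdot X=(1-x^2)/2$ it is non-zero, radial and rotation invariant, hence longitudinal.

### A.3 Radial solutions

**Lemma 9.** *Consider linear maps from $\Lambda^\ell T_oH^5$ to smooth complex solutions of (4.2) that commute with $SO(5)$. They form a space of dimension at most one. In case M the solutions are $O(e^{-2r})$ in pointwise norm, where $r$ is the distance from $o$.*

*Proof.* Write the metric as $\mathrm dr^2+s^2\,\mathrm dn^2$, with $s=\sinh r$ and $n\in S^4$.

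*Case M.* A bivector at $o$ determines a Killing 1-form $\kappa$ on $S^4$, which satisfies $\delta\mathrm d\kappa=6\kappa$ there. Under the stabilizer $SO(4)$ of a point $P\neq o$, the space $\Lambda^2\mathbb R^5$ splits into three inequivalent irreducible pieces. Equivariance therefore forces

$$\omega=f(r)\,\mathrm d\kappa+h(r)\,\mathrm dr\wedge\kappa+e(r)*_{S^4}\mathrm d\kappa .$$

Closedness gives $e=0$ and $h=f'$, so $\omega=\mathrm d(f\kappa)$. Coclosedness makes $\int(s^2f'^2+6f^2)\,\mathrm dr$ stationary under compactly supported variations, which gives

$$(s^2f')'=6f .$$

The exponents at $r=0$ are $2$ and $-3$, so the regular solution is unique up to scale. It is

$$f(r)=1-\frac{3(r\coth r-1)}{\sinh^2r}.$$

At infinity $f\to1$ and $f'=O(re^{-2r})$. Hence $|\omega|=O(|f|/s^2+|f'|/s)=O(e^{-2r})$.

*Case V.* Put $\lambda=(\Delta-1)(3-\Delta)>0$. A vector $v$ at $o$ determines the function $u=v\cdot n$, with $\|\mathrm du\|^2=4\|u\|^2$ on $S^4$. Equivariance forces $\omega=f(r)\,\mathrm du+h(r)u\,\mathrm dr$. The field equation makes

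$$\int\big[4s^2(f'-h)^2-\lambda(4s^2f^2+s^4h^2)\big]\mathrm dr$$

stationary. In terms of $W=s^2(f'-h)$, this gives

$$f=-\frac{W'}{\lambda s^2},\qquad h=-\frac{4W}{\lambda s^4},\qquad -\Big(\frac{W'}{s^2}\Big)'+\frac{4W}{s^4}=\frac{\lambda W}{s^2}.$$

The exponents of $W$ at $r=0$ are $4$ and $-1$. Smoothness of $\omega$ excludes the second, and $W$ determines $\omega$. ∎

### A.4 Proof of Proposition 4

We may assume that $\overline{|\omega|^2}=\mathcal N$. For $\ell$-vectors $v,v'$ at any two points, put

$$R(v,v')=\int_{\Gamma\backslash G}\omega(gv)\,\overline{\omega(gv')}\,dg .$$

This kernel is continuous and $G$-invariant. By Fubini's theorem it solves (4.2) weakly in $v$, so it is smooth in $v$ by elliptic regularity. The kernel $C(\Psi(v),\Psi(v'))$ has the same properties.

For $v'$ based at $o$, Lemma 9 shows that the two kernels are proportional. Their traces at $o$ both equal $\mathcal N$, so they are equal. By invariance they are equal everywhere.

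Let $L^2_\chi$ be the space of functions on $G$ with $f(\gamma g)=\chi(\gamma)f(g)$ that are square-integrable on $\Gamma\backslash G$. By the equality of kernels and by completeness, the assignment

$$\Psi(v)\mapsto\big(g\mapsto\omega(gv)\big)$$

extends to an isometry $\iota:\mathcal H\to L^2_\chi$. It intertwines the action of $G$ with right translation.

Each $\phi\in\mathcal T$ is a smooth vector of $\mathcal H$. So all the derivatives of $\iota\phi$, which are the functions $\iota L_I\phi$, lie in $L^2_\chi$. By the local Sobolev inequality in dimension 15, $\iota\phi$ is smooth and

$$|\iota\phi(g)|^2\le c_{\Gamma,g}\sum_{|I|\le8}C(L_I\phi,L_I\phi).$$

The constant depends only on the multiplicity with which the translate by $g$ of a fixed ball covers its image in $\Gamma\backslash G$. It is uniform when the quotient is compact.

Define $F_\omega(\phi)=\iota\phi(1)$. This is a distribution, and $F_\omega(g\phi)=\iota\phi(g)$. All the stated properties follow.

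For uniqueness, let $F$ be another such field. Then $\phi\mapsto(g\mapsto F(g\phi))$ extends to a bounded map $\mathcal H\to L^2_\chi$. It agrees with $\iota$ on the $\Psi(v)$, so it equals $\iota$. Evaluating these continuous functions at $g=1$ gives $F=F_\omega$. The same argument gives $F=0$ when $\omega=0$. ∎

### A.5 Asymptotic independence of the two channels

Let $m$ be the invariant probability measure on $Y$. We show that $m\otimes m$ lies in the weak closure of $\{\nu_a:a\in\Lambda\}$. This is a weak form of the results of [15], and it has a short direct proof.

Define operators on $L^2(Y)$ by $(f,T_ah)=\int f\otimes h\,d\nu_a$. Thus $T_ah(g)$ is the average of $h(bg)$ over $b\in\Gamma\backslash\Gamma a\Gamma$. These operators are contractions, $T_a^*=T_{a^{-1}}$, and a product of two of them is a convex combination of others.

Choose weights $w_a=w_{a^{-1}}>0$ with sum one, and put

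$$T=\tfrac12\Big(1+\sum_{a\in\Lambda}w_aT_a\Big).$$

Then $0\le T\le1$. If $Th=h$, then $(h,T_ah)=\|h\|^2$ for every $a$, so $h(ag)=h(g)$ almost everywhere. Since $\Lambda$ is dense, $h$ is constant.

By the spectral theorem, $T^n$ converges strongly to the projection onto constants. Each $T^n$ is a convex combination of the $T_a$. Hence $m\otimes m$ lies in the closed convex hull of the $\nu_a$.

This hull is weakly compact and consists of measures invariant under the diagonal action of $G$. The action on $Y$ is mixing by the Howe–Moore theorem [20], so $m\otimes m$ is ergodic. It is therefore an extreme point of the hull. By Milman's converse to the Krein–Milman theorem, it lies in the closure of $\{\nu_a\}$. ∎

### A.6 The four-point function on a closed manifold

Suppose that the four-point function of $F_\omega^g$ obeys Wick's theorem. Put $q=|\omega|^2-64\pi^2$, a smooth function of mean zero on $\Gamma\backslash H^5$. Since $\omega(gv)=F_\omega^g(\Psi(v))$,

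$$b(P):=\int_{\Gamma\backslash G}q(go)\,q(gP)\,dg=2\sum_{i,j}C\big(\Psi(v_i),\Psi(v'_j)\big)^2,$$

where the $v_i$ and $v'_j$ are orthonormal bases of bivectors at $P$ and $o$.

Thus $b(o)>0$, so $q$ has a non-zero component $q_\lambda$ in some eigenspace of the Laplacian $\Box$, with $\lambda>0$. Lemma 9 gives $b=O(e^{-4r})$. The volume element grows as $e^{4r}$, so $b\in L^2(H^5)$.

Let $u_n(t)=(te^{1-t/\lambda}/\lambda)^n$, and let $k_n$ be the radial kernel of $u_n(\Box)$ on $H^5$. It is a multiple of a time derivative of the heat kernel. Unfolding gives

$$\|q_\lambda\|^2\le(q,u_n(\Box)q)=\int_{H^5}k_n\,b\le\|k_n\|_2\,\|b\|_2 .$$

Now $\|k_n\|_2^2$ is the integral of $u_n^2$ against the Plancherel measure of $H^5$, which has a density of polynomial growth. The functions $u_n$ decrease to zero away from $t=\lambda$. So $\|k_n\|_2\to0$, a contradiction. ∎

### A.7 Proof of Theorem 8

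**Small eigenvalues.** On complex forms on $M$, let $\mathrm d_t=\mathrm d+it\,\alpha\wedge$ for real $t$. Let $\Box_t=\mathrm d_t\mathrm d_t^*+\mathrm d_t^*\mathrm d_t$, acting on 1-forms.

Let $E_t$ be the spectral projection of $\Box_t$ onto eigenvalues below half the first positive eigenvalue of $\Box_0$. The operator $\Box_t-\Box_0$ has order one, with coefficients of size $O(t)$. So for small $t$ the resolvent formula shows that $E_t$ has constant finite rank, and is continuous in $t$ as a map from $L^2$ to the Sobolev space of order two.

Since $\mathrm d_t^2=0$, the operator $\mathrm d_t^*\mathrm d_t$ commutes with $\Box_t$. Hence

$$\lambda(t)=\|\mathrm d_tE_t\|^2$$

is an eigenvalue of $\mathrm d_t^*\mathrm d_t$. It is continuous in $t$, and $\lambda(0)=0$.

Suppose that $\lambda(t)=0$ for all small $t$. Then $h_t=E_t\beta$ satisfies $\mathrm dh_t=-it\,\alpha\wedge h_t$, so $\alpha\wedge h_t$ is exact for $t\neq0$. Letting $t\to0$ contradicts (4.5). By the intermediate value theorem, $\lambda(t)$ therefore takes every sufficiently small positive value.

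**The network.** There is thus an $\varepsilon\in(0,\tfrac12)$ such that, for each $1<\Delta<1+\varepsilon$, we can find $t$ and $h\neq0$ with

$$\mathrm d_t^*\mathrm d_th=(\Delta-1)(3-\Delta)\,h .$$

On $H^5$ write $\alpha=\mathrm d\tau$. The form $\omega=e^{it\tau}h$ solves (4.2) in case V, and transforms by the character $\chi(\gamma)=\exp(it\int_\gamma\alpha)$. Normalize it so that $\overline{|\omega|^2}=\mathcal N$.

The field (4.8) is unchanged by $(g,e^{i\theta})\mapsto(\gamma g,\chi(\gamma)^{-1}e^{i\theta})$. It is therefore parameterized by the closed 16-manifold $\Gamma_0\backslash(G\times U(1))$. The uniform measure on this manifold is invariant under right translation by $G$, so the network is conformal. Averaging over $\theta$ and using (4.3) shows that its two-point function is $C$. Minimality follows from Corollary 2.

**A uniform bound.** Let $\phi$ be a smooth compactly supported 2-form on $\mathbb R^4$. Then $\mathrm dA(\phi)=A(j)$, where $j=\delta\phi$ is divergence free. A generator with conformal Killing vector $\xi$ acts on test vectors of dimension $4-\Delta$ by

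$$-Lj=\big[\xi\cdot\partial j-j\cdot\partial\xi+(\partial\cdot\xi)\,j\big]-\tfrac14(\Delta-1)(\partial\cdot\xi)\,j .$$

The bracket has divergence $\partial\cdot(\xi\,\partial\cdot j)$, so it preserves divergence-free fields. Consequently

$$L_Ij=j_0+(\Delta-1)j_1 .$$

Here $j_0$ is divergence free and independent of $\Delta$, and $j_1$ is a polynomial in $\Delta$. Both are smooth and supported in the support of $\phi$.

By (2.3), $C(j_0,j_0)=O(\Delta-1)$ and $C(j_1,j_1)=O(1)$. Therefore $C(L_Ij,L_Ij)=O(\Delta-1)$, and (4.4) gives

$$|F^{(1,\Delta)}(\phi)|\le c(\phi) \tag{A.2}$$

for all values of the parameters and all $1<\Delta<1+\varepsilon$.

**The limit.** By (2.3), the covariance of $F^{(N,\Delta)}$ is the Fourier multiplier $(c_\Delta/4\pi^2)|k|^{2\Delta-2}\,\Pi$. On fixed test forms this differs from (2.2) by $O(\Delta-1)$.

Odd correlators vanish by the symmetry $\theta\mapsto\theta+\pi$. The connected $2n$-point function is $N^{1-n}$ times that of one neuron, which is bounded uniformly in $\Delta$ by (A.2). Expanding the correlators in connected ones gives (4.7). ∎
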